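\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ms}{\mu^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{Learning Entangled Single-Sample Distributions\\ at the Minimax Rate via Iterative Soft Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In entangled mean estimation, we see one sample from each of $n$ distributions on $\mathbb{R}^d$ with a common mean, and only an unknown subset of $m$ of them have covariance at most $\lambda I$. We determine the minimax error up to a universal constant, for Gaussians and more generally for symmetric distributions with unimodal projections. For every $d$ and every $m\ge C\log n$ it is of order $\sqrt{\lambda}\,(\sqrt{d/m}+\kappa^{1/3}+\kappa\log(1+\kappa))$, where $\kappa=\sqrt n/m^2$. It is attained in polynomial time by a soft version of iterative trimming that knows neither $m$ nor $\lambda$. The best earlier multivariate result needs Gaussian samples and $m$ larger than $d$, and it loses polylogarithmic factors. Our upper and lower bounds improve on the known ones even for $d=1$. Under symmetry alone, the minimax error is of order $\sqrt{\lambda}\,(\sqrt{d/m}+\sqrt n/m)$ for $m\ge C\sqrt{n\log n}$. The oracle rate $\sqrt{d\lambda/n}$ that Yuan and Liang asked about is therefore attainable under symmetry with any constant fraction of low-noise points. Without symmetry it is not attainable.
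\end{abstract}

\section{INTRODUCTION}

We study the estimation of a mean from entangled single-sample distributions. The data are $n$ independent points in $\mathbb{R}^d$. Each has its own distribution and its own unknown covariance $\Sigma_i$, and all have the same mean $\ms$. Let $\lambda_{(m)}$ be the $m$-th smallest of the spectral norms of the $\Sigma_i$. We want an error bound that depends on the covariances only through $\lambda_{(m)}$, however noisy the other $n-m$ points are.

The model describes measurements pooled from sources of unknown quality, such as crowd workers or sensors. It is also a basic test case for statistics beyond i.i.d.\ data. Every point brings its own nuisance parameters, so the weights of the best linear estimator cannot be estimated consistently.

\citet[Theorem 1]{YL20} proved that for $m\ge 4n/5$, the iterative trimmed mean has error $O(\sqrt{d\lambda_{(m)}})$. This bound does not decrease with $n$, and they asked whether it can be lowered to the oracle rate $O(\sqrt{d\lambda_{(m)}/n})$. For Gaussian samples, the optimal error has since been found up to polylogarithmic factors, first for $d=1$ \citep{LY20,CV24} and then for $m\ge d\log^{C}(dn/m)$ \citep{DKLP25}. The last paper leaves smaller $m$ as an open question.

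We find the optimal error up to a constant, with no relation between $m$ and $d$ and without Gaussianity. Our algorithm keeps the iterative form of trimming and changes it in two ways. First, it down-weights distant points smoothly, at a scale that is halved in every round. We show that the weighted mean improves on the current iterate in all but a \emph{constant} number of directions, and that these directions can be read from the data. Second, it handles those few directions by one-dimensional sign tests. The thresholds of the tests are randomly shifted, which lets one held-out sample serve for all rounds.

Let $\tau_{(m)}\le d\lambda_{(m)}$ be the $m$-th smallest trace of the $\Sigma_i$. If the distributions are symmetric with unimodal projections, the error is at most a constant times
\[
\sqrt{\frac{\tau_{(m)}}{m}}+\sqrt{\lambda_{(m)}}\cdot
\begin{cases}
(n/m^4)^{1/6}, & m\ge n^{1/4},\\[2pt]
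\dfrac{\sqrt n}{m^2}\log\dfrac{2\sqrt n}{m^2}, & m\le n^{1/4},
\end{cases}
\]
for every $m\ge C\log n$. If they are only symmetric, a second version of the algorithm has error $O(\sqrt{\tau_{(m)}/m}+\sqrt{n\lambda_{(m)}}/m)$ for $m\ge C\sqrt{n\log n}$. This version keeps the guarantee of \citet{YL20} when symmetry fails. We prove lower bounds that match both rates, including the logarithm, and we show that without symmetry no estimator has vanishing error.

\section{RELATED WORK}

\noindent{\bf Entangled distributions.}
\citet{CDKL14} introduced the problem for Gaussians. \citet{PJL22} and \citet{DLLZ23} analyzed median, modal and hybrid estimators for symmetric unimodal distributions. \citet{LY20} formulated the subset-of-signals model used here and proved univariate lower bounds. \citet{CV24} matched these up to polylogarithmic factors, and \citet{HSS26} did so with an empirical Bayes estimator. \citet{CS26} treat linear regression, which we do not consider.

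The closest work is \citet{DKLP25}. They reject points with a smooth acceptance probability, use a trace bound to find half of the dimensions in which the bias contracts, and recurse on the other half until a univariate estimator takes over. We borrow this division into easy and hard directions. Our weights and shrinking scale leave only constantly many hard directions, so no recursion is needed. Remark~\ref{r:compare} compares the bounds.

\medskip
\noindent{\bf Robust mean estimation.}
Estimators for adversarial contamination \citep{DKKLMS17} tolerate a small constant fraction of high-noise points, but their error guarantee does not vanish. Symmetry has been exploited through the loss of \citet{H64} in regression with oblivious outliers \citep{DNS21} and in robust location estimation \citep{NST23}. Our weights are the classical ones of the Student-type $M$-estimator \citep{M76}.

\medskip
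\noindent{\bf Testing and sample reuse.}
Comparing the counts on the two sides of a candidate is the balance idea of \citet{CV24}. We combine it with scale-dependent penalties in the manner of \citet{DS01}, and with one window chosen from the absolute residuals. Random shifting as a way to reuse randomness across adaptive steps goes back to \citet{SZ99}, and it underlies the replicable statistical queries of \citet{ILPS22}. Our initialization uses the shortest-gap idea of \citet{CDKL14} and a confidence radius from independent copies, similar to \citet{KBW24}.

\section{MEAN ESTIMATION}

Let $x_1,\dots,x_n\in\mathbb{R}^d$, $n\ge2$, be independent with common mean $\ms$. Put $z_i=x_i-\ms$ and $\Sigma_i=\E z_iz_i^T$. We use two shape conditions.

\begin{assumption}\label{a:sym}
For every $i$, the vectors $z_i$ and $-z_i$ have the same distribution.
\end{assumption}

\begin{assumption}\label{a:uni}
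Assumption~\ref{a:sym} holds. Moreover, for every $i$ and every $v\in\mathbb{R}^d$, the law of $\ip{v}{z_i}$ consists of a possible atom at $0$ and an even density that is nonincreasing on $(0,\infty)$.
\end{assumption}

Assumption~\ref{a:uni} covers Gaussians with arbitrary covariances, symmetric log-concave distributions, and mixtures of these with a common center. Under either assumption the high-noise points need no moments. One reads $\ms$ as the center of symmetry and sets $\lambda_{\max}(\Sigma_i)=\Tr\Sigma_i=\infty$ when $\Sigma_i$ does not exist.

\paragraph{Notations}
$\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. The $m$-th smallest values of $\lambda_{\max}(\Sigma_i)$ and of $\Tr\Sigma_i$ are $\lambda=\lambda_{(m)}$ and $\tau=\tau_{(m)}$. We assume they are finite, and note that $\lambda\le\tau\le d\lambda$. Define
\[
\kappa=\frac{\sqrt n}{m^2},\qquad \rho_U=\kappa^{1/3}+\kappa\log(1+\kappa),\qquad \rho_S=\frac{\sqrt n}{m}.
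\]
The letters $c$ and $C$ stand for positive universal constants, not necessarily the same at each occurrence.

\subsection{Iterative Soft Trimming Algorithm}

Given an index set $A$, a center $\theta$ and a scale $s>0$, define
\begin{equation}\label{e:trim}
\begin{gathered}
\omega_i=\frac{1}{1+\|x_i-\theta\|^2/s^2},\qquad W=\sum_{i\in A}\omega_i,\qquad \bar x=\frac1W\sum_{i\in A}\omega_ix_i,\\
M=\frac{1}{Ws^2}\sum_{i\in A}\omega_i^2(x_i-\theta)(x_i-\theta)^T .
\end{gathered}
\end{equation}
The vector $\bar x$ is a softly trimmed mean, and $M$ measures how sensitive it is to the choice of $\theta$. For any data, $\Tr M=W^{-1}\sum_i\omega_i(1-\omega_i)\le1$, so $M$ has few large eigenvalues. Algorithm~\ref{alg} follows $\bar x$ outside the top eigenspace of $M$ and uses sign tests inside it.

\begin{algorithm}[t]
\caption{Iterative Soft Trimming (IST)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $\{x_i\}_{i=1}^n$ (version S also takes $m$)
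\STATE Put each index independently and uniformly into one of $S_0,\dots,S_{11}$, and let $A=[n]\setminus S_0$
\STATE $\theta_l\leftarrow\textsc{Pilot}(S_l)$ for $l=1,\dots,11$, and $\mu_0\leftarrow\theta_1$
\STATE $r_0\leftarrow\max_l\|\theta_l-\theta_1\|$; if $r_0=0$ return $\mu_0$, otherwise round $r_0$ up to an integer power of $2$
\FOR{$t=0,\dots,T-1$, where $T=\lceil5\log_2n\rceil$ and $r_t=2^{-t}r_0$}
\STATE Compute $\bar x$ and $M$ by (\ref{e:trim}) with $\theta=\mu_t$ and $s=32r_t$
\STATE Let $v_1,\dots,v_k$ be the top $k=\min\{d,1024\}$ orthonormal eigenvectors of $M$, and $P=\sum_lv_lv_l^T$
\STATE Draw $\eta_t$ uniformly from $(0,1)$, and let $c_j=(j+\eta_t)r_t/128$ for $-128\le j\le127$
\STATE $\hat b_l\leftarrow\frac{r_t}{256}\sum_j\textsc{Sign}\big((\ip{v_l}{x_i-\mu_t}-c_j)_{i\in S_0},\,r_t\big)$ for $l=1,\dots,k$
\STATE $\mu_{t+1}\leftarrow$ projection of $\mu_t+(I-P)(\bar x-\mu_t)+\sum_l\hat b_lv_l$ onto the ball of radius $r_t$ around $\mu_t$
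\ENDFOR
\ENSURE $\hat\mu=\mu_T$
\end{algorithmic}
\end{algorithm}

The algorithm has two versions, U (unimodal) and S (symmetric), which differ in the subroutines. Ties are broken by index, and the output is arbitrary if some group has fewer than two points.

In version U, $\textsc{Pilot}(S)$ finds the closest pair $x_i,x_j$ with $i<j$ in $S$ and returns $x_i$. In version S, it returns the sample point of $S$ that minimizes $\Phi(\theta)=\sum_{i\in S}\|x_i-\theta\|$.

The test $\textsc{Sign}((y_i),r)$ guesses the sign of the common center of the numbers $y_i$. It computes statistics $Z_e$, each with a weight $\pi_e\le1$ and a penalty $p_e=\sqrt{2\log(1/\pi_e)}$. It picks the one that maximizes $|Z_e|-p_e$, and returns $+1$ if that statistic is positive and $-1$ otherwise. Below, $j$ ranges over $0,\dots,K$ with $K=\lceil4\log_2n\rceil$.

In version S, let $\psi(y)=\max\{-1,\min\{y,1\}\}$. The statistics are $n^{-1/2}\sum_i\psi(y_i/w)$ for $w=2^{-j}r/\rho_S$, with weight $2^{-j}$.

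In version U, for a window $J\subseteq[0,\infty)$ let
\[
N(J)=\#\{i:|y_i|\in J\},\qquad Z(J)=N(J)^{-1/2}\sum_{i:|y_i|\in J}\sign(y_i).
\]
The statistics are the $Z(J)$ for the following windows, leaving out those with $N(J)=0$:
\begin{itemize}
\item[(i)] $J=[0,\infty)$, with weight $1$;
\item[(ii)] $J=[qw,(q+3)w]$ for $w=2^{2-j}r$ and $q=0,1,2,\dots$, with weight $2^{-j}(q+1)^{-2}$;
\item[(iii)] $J=[0,6\hat w]$, with weight $1$. Here $\hat w$ maximizes $D(w)/w^{3/2}$ over $w\in\mathcal W=\{2^{2+j}r:0\le j\le K\}$, where $D(w)=2N((w,2w])-N((2w,4w])$.
\end{itemize}
In both versions the weights sum to at most $6$.

\subsection{Theoretical Guarantees}

Let $C_0$ be a sufficiently large universal constant. We treat two settings together.
\begin{itemize}
\item \emph{Setting U}: version U, Assumption~\ref{a:uni}, $m\ge C_0\log n$, and $\rho=\rho_U$.
\item \emph{Setting S}: version S, Assumption~\ref{a:sym}, $m\ge C_0\sqrt{n\log n}$, and $\rho=\rho_S$.
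\end{itemize}
In both, $n\ge m\ge C_0/2$ is large. Call the partition \emph{balanced} if every group has at least $m/24$ indices with $\lambda_{\max}(\Sigma_i)\le\lambda$ and at least $m/24$ indices with $\Tr\Sigma_i\le\tau$. By the Chernoff bound, this fails with probability at most $24e^{-m/96}\le0.001$. All the lemmas refer to either setting, with a fixed balanced partition.

We begin by showing that the initial ball contains $\ms$ and is only polynomially too large.

\begin{lemma}\label{l:init}
With probability at least $0.997$, we have $\|\mu_0-\ms\|\le r_0\le8n^4\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $u_l=\theta_l-\ms$. These vectors are independent. Each is symmetric, because the index chosen by \textsc{Pilot} depends only on pairwise distances, which do not change when all $z_i$ are negated. Hence, with probability at least $1-2^{-10}$, some $l\ge2$ has $\ip{u_1}{u_l}\le0$, and then $\|u_1\|\le\|u_1-u_l\|\le r_0$. Also $r_0\le4\max_l\|u_l\|$. It remains to show that a single pilot has error $\|u\|\le2n^4\sqrt\tau$ with probability at least $1-10^{-4}$. Let $S$ be its group and $H=\{i\in S:\Tr\Sigma_i\le\tau\}$.

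\emph{Setting U.} Fix $i<j$ and condition on $z_i\ne0$. If $\|z_i\|>n^3\|z_i-z_j\|$, then $\ip{z_j}{z_i/\|z_i\|}$ is within $n^{-3}\|z_i\|$ of $\|z_i\|$. A density as in Assumption~\ref{a:uni} is at most $1/(2y)$ at $y>0$, so this has probability at most $2n^{-3}$. Thus $\|z_i\|\le n^3\|x_i-x_j\|$ for all $i<j$, except with probability $1/n$. By Markov's inequality, two fixed points of $H$ are within $2n\sqrt\tau$ of each other, except with probability $1/n$. The closest pair is at least as close, which gives the bound.

\emph{Setting S.} Let $\nu$ be the average of $\|z_i\|$ over $H$, and let $e=\sum_{i\in S\setminus H}z_i/\|z_i\|$, with $0/0=0$. Some sample point of $S$ is within $\nu$ of $\ms$, so $\Phi(\ms+u)-\Phi(\ms)\le|S|\nu$. The triangle inequality on $H$ and convexity on $S\setminus H$ give
\[
\Phi(\ms+u)-\Phi(\ms)\ge|H|(\|u\|-2\nu)-\|e\|\,\|u\|.
\]
Consequently,
\begin{equation}\label{e:medoid}
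\|e\|\le|H|/2\quad\Longrightarrow\quad\|u\|\le6\nu|S|/|H|.
\end{equation}
By symmetry $\E\|e\|^2\le n$, so the premise fails with probability at most $4n/|H|^2\le10^{-5}$. Since $\E\nu\le\sqrt\tau$, we have $\nu\le10^5\sqrt\tau$ except with probability $10^{-5}$. Then $\|u\|\le6\cdot10^5n\sqrt\tau\le2n^4\sqrt\tau$.
\end{proof}

Next we control the noise that soft trimming would have if it were centered at $\ms$. Let
\[
\omega_i^\star(s)=\frac1{1+\|z_i\|^2/s^2},\qquad W^\star(s)=\sum_{i\in A}\omega_i^\star(s),\qquad G(s)=\sum_{i\in A}\omega_i^\star(s)z_i .
\]
A point contributes noise mainly at scales close to $\|z_i\|$. For this reason, a union bound over all scales costs only a constant.

\begin{lemma}\label{l:noise}
Let $s_0>0$. With probability at least $1-C(1+\tau/s_0^2)/m$, every integer power of two $s\ge s_0$ satisfies
\begin{equation}\label{e:noise}
\|G(s)\|\le2^{-10}sW^\star(s).
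\end{equation}
\end{lemma}

\begin{proof}
Multiply the $z_i$ by independent uniform signs. This changes neither their joint law nor the weights. Averaging over the signs only,
\[
\E_{\pm}\|G(s)\|^2=s^2\sum_{i\in A}\omega_i^\star(s)(1-\omega_i^\star(s)).
\]
With $a=\|z_i\|^2/s^2$ we have
\[
\omega_i^\star(2s)-\omega_i^\star(s)=\frac{3a}{(1+a)(4+a)}\ge\frac34\,\omega_i^\star(s)(1-\omega_i^\star(s)).
\]
Together with $W^\star(2s)\le4W^\star(s)$, this yields
\[
\frac{\E_\pm\|G(s)\|^2}{s^2W^\star(s)^2}\le\frac43\cdot\frac{W^\star(2s)-W^\star(s)}{W^\star(s)^2}\le\frac{16}3\left(\frac1{W^\star(s)}-\frac1{W^\star(2s)}\right).
\]
The right side telescopes over powers of two. By Markov's inequality, (\ref{e:noise}) fails for some such $s\ge s_0$ with probability at most $C\,\E[1/W^\star(s_0)]$. Let $H=\{i\in A:\Tr\Sigma_i\le\tau\}$. By the inequality between harmonic and arithmetic means,
\[
\E\frac1{W^\star(s_0)}\le\frac1{|H|^2}\sum_{i\in H}\E\frac1{\omega_i^\star(s_0)}\le\frac{24(1+\tau/s_0^2)}m.\qedhere
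\]
\end{proof}

The following deterministic lemma gives the progress of one trimming step. Centering the weights at the wrong point creates a bias, but this bias is small outside the top eigenspace of $M$.

\begin{lemma}\label{l:step}
Suppose $\|\theta-\ms\|\le r$ and (\ref{e:noise}) holds for $s=32r$. Define $\bar x$ and $M$ by (\ref{e:trim}), and $P$ as in Algorithm~\ref{alg}. Then $\|(I-P)(\bar x-\ms)\|\le r/4$.
\end{lemma}

\begin{proof}
Rescale so that $s=1$ and $r=1/32$, and write $\omega_i^\star=\omega_i^\star(1)$. The map $y\mapsto\sqrt{1+\|y\|^2}$ is $1$-Lipschitz and at least $1$. So $a=\omega_i^{-1/2}$ and $b=(\omega_i^\star)^{-1/2}$ satisfy $|a-b|\le r$ and $a/b\le1+r$. Therefore
\[
|\omega_i-\omega_i^\star|=\frac{|a-b|}{a^3}\left(\frac{a^2}{b^2}+\frac ab\right)\le3r\,\omega_i^{3/2}.
\]
In particular $W^\star(1)\le2W$, and (\ref{e:noise}) gives $\|G(1)\|\le rW/16$.

If $d\le1024$, then $P=I$ and there is nothing to prove. Otherwise let $v$ be a unit vector with $Pv=0$. Since $\Tr M\le1$, we have $v^TMv\le1/1024$. Now
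\[
W\ip v{\bar x-\ms}=\ip v{G(1)}+\sum_{i\in A}(\omega_i-\omega_i^\star)\ip v{z_i},
\]
and $|\ip v{z_i}|\le|\ip v{x_i-\theta}|+r$. By the Cauchy--Schwarz inequality, the last sum is at most
\[
3r\sum_{i\in A}\omega_i^{3/2}|\ip v{x_i-\theta}|+3r^2W\le3rW\sqrt{v^TMv}+3r^2W\le\frac{3rW}{16}.
\]
Hence $\ip v{\bar x-\ms}\le r/4$ for every such $v$.
\end{proof}

We turn to the remaining directions. The next lemma says that the error probability of \textsc{Sign} decays polynomially as $r$ rises above $\rho\sqrt\lambda$. This makes the error probabilities summable over the rounds.

\begin{lemma}\label{l:sign}
There is a universal constant $L_0$ with the following property. Fix a unit vector $v$ and numbers $h,r,L$ with $r>0$ and
\[
L_0\le L\le n,\qquad r\ge L^2\rho\sqrt\lambda,\qquad r/L\le|h|\le2r.
\]
Let $y_i=h+\ip v{z_i}$ for $i\in S_0$. Then $\textsc{Sign}((y_i),r)=\sign(h)$ with probability at least $1-1/L$.
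\end{lemma}

\begin{proof}
We treat $h>0$; the other case is its mirror image. Put $\xi_i=\ip v{z_i}$ and $\sigma=r/(L^2\rho)\ge\sqrt\lambda$. Then
\begin{equation}\label{e:h}
h\ge L\rho\sigma,
\end{equation}
and at least $m/24$ indices, which we call \emph{good}, have $\E\xi_i^2\le\sigma^2$. Let $\beta=\sqrt{2\log(21L)}$. The constants $c,C$ in this proof do not depend on $L_0$ or $C_0$.

\begin{claim}\label{c:select}
Suppose every $Z_e$ has mean $\zeta_e\ge0$ and satisfies $\Prob(Z_e\le\zeta_e-y)\le\exp(-y^2/2)$ for $y\ge0$. If $\zeta_{e^\star}\ge p_{e^\star}+2\beta$ for some $e^\star$, then the selected statistic is positive with probability at least $1-1/(3L)$.
\end{claim}

Indeed, $\Prob(Z_e\le-p_e-\beta)\le\pi_e\exp(-\beta^2/2)$. So, except with probability $7\exp(-\beta^2/2)=1/(3L)$, we have $Z_e>-p_e-\beta$ for all $e$ and $Z_{e^\star}>p_{e^\star}+\beta$. Then every nonpositive statistic has $|Z_e|-p_e<\beta<|Z_{e^\star}|-p_{e^\star}$, which proves the claim. In both uses below, the tail condition is Hoeffding's inequality.

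\medskip
\noindent\emph{Setting S.} We have $\E\psi(y_i/w)=\E[\psi((h+\xi_i)/w)-\psi(\xi_i/w)]$ by symmetry. The difference is nonnegative, so all means are nonnegative. Choose $j$ with $w=2^{-j}L^2\sigma\in[4\sigma,8\sigma)$. Then $2^j\le L^2$, so $j\le K$ and $p_j+2\beta\le C\sqrt{\log L}$. When $|\xi_i|\le2\sigma$, the difference is at least $\min\{h,2\sigma\}/(8\sigma)$, and for good $i$ this event has probability at least $3/4$. By (\ref{e:h}),
\[
\zeta_j\ge c\frac m{\sqrt n}\min\{1,h/\sigma\}\ge c\min\{C_0\sqrt{\log n},L\}.
\]
This exceeds $p_j+2\beta$ when $C_0$ and $L_0$ are large, and Claim~\ref{c:select} applies.

\medskip
\noindent\emph{Setting U.} Let $f_i$ be the density of $\xi_i$ away from $0$, and let $f=\sum_{i\in S_0}f_i$. For $u>0$ we have $f_i(u-h)\ge f_i(u+h)$, and the only possible atom of $y_i$ is at $h>0$. Thus, given all the magnitudes $|y_i|$, the signs are independent with means $\gamma_i\in[0,1]$, where $\gamma_i$ is a function of $|y_i|$. The magnitudes also determine $\hat w$ and every $N(J)$. We apply Claim~\ref{c:select} conditionally on them, with
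\[
\zeta(J)=N(J)^{-1/2}\sum_{i:|y_i|\in J}\gamma_i .
\]
It suffices to show that, except with probability $2/(3L)$, some window of the test has $\zeta(J)\ge p_J+2\beta$.

Define
\[
g(J)=\E\sum_{i:|y_i|\in J}\gamma_i=\sum_i\big[\Prob(y_i\in J)-\Prob(-y_i\in J)\big],\qquad a=\sum_i\Prob(|\xi_i|\le h).
\]
The function $g$ increases with $J$. We have $g([0,\infty))=a\ge2hf(h)$, and for $w>h$ symmetry gives
\begin{equation}\label{e:prefix}
g(w):=g([0,w])=a-\int_{w-h}^{w+h}f .
\end{equation}

\begin{claim}\label{c:signal}
If $J\supseteq J_0:=[\max\{0,h-4\sigma\},\,h+4\sigma]$, then $g(J)\ge cm\min\{1,h/\sigma\}$.
\end{claim}

To see this, note that every index contributes a nonnegative amount to $g(J_0)$, and consider a good $i$. If $h\ge4\sigma$, Chebyshev's inequality shows that it contributes at least $15/16-1/32$. If $h<4\sigma$, then as in (\ref{e:prefix}) it contributes at least $\Prob(|\xi_i|\le h)-2hf_i(4\sigma)$. By unimodality and Chebyshev's inequality,
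\[
\Prob(|\xi_i|\le h)\ge\frac h{4\sigma}\Prob(|\xi_i|\le4\sigma)\ge\frac{15h}{64\sigma},\qquad f_i(4\sigma)\le\frac{\Prob(\xi_i>2\sigma)}{2\sigma}\le\frac1{16\sigma}.
\]
So the contribution is at least $7h/(64\sigma)$, which proves the claim.

\medskip
\emph{Case 1: $a\ge\sqrt{nL}$.} By the Chernoff bound, $\sum_i\gamma_i\ge a/2$ except with probability $e^{-a/8}\le1/(3n)$. Then window (i) has $\zeta\ge\sqrt L/2\ge2\beta$, and its penalty is zero.

\medskip
From now on $a<\sqrt{nL}$. Put $\Gamma=\sqrt{nL}/h$, so that $2f(u)\le\Gamma$ for $u\ge h$. Since $y_i\le0$ forces $\xi_i\le-h$, an interval $J$ of length $|J|$ has
\[
\E N(J)=g(J)+2\sum_i\Prob(-y_i\in J)\le g(J)+\Gamma|J|.
\]
Let $J$ be fixed with $g(J)\ge16\log n$. By the Chernoff bounds, except with probability $2n^{-2}$, we have $\sum_{|y_i|\in J}\gamma_i\ge g(J)/2$ and $N(J)\le2(g(J)+\Gamma|J|)$. On this event,
\begin{equation}\label{e:zeta}
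\zeta(J)^2\ge\frac1{16}\min\left\{g(J),\ \frac{g(J)^2}{\Gamma|J|}\right\}.
\end{equation}

\medskip
\emph{Case 2: $\sigma\le r$.} Choose $w=2^{2-j}r\in[4\sigma,8\sigma)$ and $q=\lfloor\max\{0,h-w\}/w\rfloor$. Then $j\ge0$, and both $2^j$ and $q$ are at most $r/\sigma=L^2\rho\le2n^3$, because $\rho\le\kappa^{1/3}+\kappa^2\le2n$. So $J=[qw,(q+3)w]$ is a window of type (ii). It contains $J_0$, has length at most $24\sigma$, and satisfies
\begin{equation}\label{e:pen}
(p_J+2\beta)^2\le C(\log L+\log(e+\kappa))\le C\log n .
\end{equation}
By Claim~\ref{c:signal} and (\ref{e:h}),
\[
g(J)\ge cm\min\{1,\rho\}\ge c\min\{m,n^{1/6}\},
\]
which exceeds any given multiple of $\log n$ once $C_0$ is large. Moreover,
\[
\frac{g(J)^2}{\Gamma|J|}\ge c\sqrt L\,\frac{\min\{\rho,\rho^3\}}\kappa\ge c\sqrt L\log(e+\kappa).
\]
The last step uses $\rho\ge\kappa^{1/3}$ if $\kappa\le1$, and $\rho\ge\max\{1,\kappa\log(1+\kappa)\}$ if $\kappa\ge1$. For large $L_0$, (\ref{e:zeta}) and (\ref{e:pen}) give $\zeta(J)\ge p_J+2\beta$.

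\medskip
\emph{Case 3: $\sigma>r$.} Since $\sigma/r\le1/\rho\le\sqrt n$, there is $w_1\in\mathcal W\cap[8\sigma,16\sigma)$. As $h<2\sigma$, we have $[0,w_1]\supseteq J_0$. Claim~\ref{c:signal}, (\ref{e:h}) and $\rho^3\ge\kappa$ give
\begin{equation}\label{e:w1}
\frac{g(w_1)^2}{\Gamma w_1}\ge c\frac{m^2h^3}{\sigma^3\sqrt{nL}}\ge cL^{5/2}.
\end{equation}
We show that one of the windows $[0,12r]$ and $[0,6\hat w]$ inherits this bound. Both have penalty zero, the first being of type (ii) with $j=q=0$. If $g(12r)\ge g(w_1)/2$, then $[0,12r]$ inherits it, because $w_1\ge8r$. So suppose $g(12r)<g(w_1)/2$.

For $w\ge4r\ge2h$ define
\[
\tilde g(w)=a-\frac hw\,\E N((w,2w]),\qquad\Delta(w)=\tilde g(2w)-\tilde g(w)=\frac{h\,\E D(w)}{2w}.
\]
Here $\E N((w,2w])=\int_w^{2w}[f(u-h)+f(u+h)]\,du$. Monotonicity of $f$ and (\ref{e:prefix}) give
\begin{align*}
a-2hf(w-h)&\le\tilde g(w)\le a-2hf(2w+h),\\
a-2hf(w-h)&\le g(w)\le a-2hf(w+h).
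\end{align*}
It follows that $0\le\tilde g(w)\le g(3w)$ and $g(w)\le\tilde g(2w)$. Hence $\Delta(w)\le g(6w)$, and by telescoping,
\[
\sum_{w\in\mathcal W,\ w\le w_1}\Delta(w)=\tilde g(2w_1)-\tilde g(4r)\ge g(w_1)-g(12r)\ge g(w_1)/2 .
\]
The sum of $\sqrt w$ over the same range is at most $4\sqrt{w_1}$. By (\ref{e:w1}), some $w\in\mathcal W$ therefore has $\Delta(w)/\sqrt w\ge cL^{5/4}\sqrt\Gamma$.

The width $\hat w$ maximizes $hD(w)/(2w^{3/2})$, which is an unbiased estimate of $\Delta(w)/\sqrt w$. We have $\mathrm{Var}\,D(w)\le4\E N((w,4w])\le12\Gamma w$. So the variances of these estimates sum to at most $\sum_{w\in\mathcal W}3\Gamma h^2/w^2\le\Gamma$. By Chebyshev's inequality, all the estimates are within $\sqrt{3L\Gamma}$ of their means, except with probability $1/(3L)$. On this event, for large $L_0$,
\[
g(6\hat w)\ge\Delta(\hat w)\ge cL^{5/4}\sqrt{\Gamma\hat w}.
\]

In either situation we have a window $J$ with penalty zero and $g(J)^2\ge cL^{5/2}\Gamma|J|$. Since $|J|\ge h$, we have $\Gamma|J|\ge\sqrt n$, so $g(J)\ge cn^{1/4}\ge16\log n$. This window is one of the $K+2$ fixed intervals $[0,12r]$ and $[0,6w]$, $w\in\mathcal W$. Inequality (\ref{e:zeta}) holds for all those among them with $g\ge16\log n$, except with probability $2(K+2)n^{-2}\le1/(3L)$. Then $\zeta(J)^2\ge c\min\{n^{1/4},L^{5/2}\}\ge4\beta^2$, as required.
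\end{proof}

Lemma~\ref{l:sign} concerns a fixed query, while the queries of the algorithm depend on its earlier answers. To remove this dependence, we compare the algorithm with a run in which every answer is correct. This gives the main result.

\begin{theorem}\label{t:upper}
There are universal constants $C_0$ and $C$ such that each of the following bounds holds with probability at least $0.99$, in every dimension $d$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a:uni}, if $m\ge C_0\log n$, version U of IST satisfies
\[
\|\hat\mu-\ms\|\le C\sqrt{\frac{\tau_{(m)}}m}+C\sqrt{\lambda_{(m)}}\left(\kappa^{1/3}+\kappa\log(1+\kappa)\right),\qquad\kappa=\frac{\sqrt n}{m^2}.
\]
\item[(b)] Under Assumption~\ref{a:sym}, if $m\ge C_0\sqrt{n\log n}$, version S satisfies
\[
\|\hat\mu-\ms\|\le C\sqrt{\frac{\tau_{(m)}}m}+C\sqrt{\lambda_{(m)}}\,\frac{\sqrt n}m .
\]
\item[(c)] With neither assumption, if $m\ge3n/4$ and $n\ge C_0$, version S satisfies $\|\hat\mu-\ms\|\le C\sqrt{\tau_{(m)}}$.
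\end{itemize}
\end{theorem}

\begin{proof}
The projection in each round ensures $\|\mu_{t+1}-\mu_t\|\le r_t$. So, for every $t\le T$,
\begin{equation}\label{e:drift}
\|\mu_T-\mu_t\|\le2r_t .
\end{equation}

We prove (a) and (b) together. Fix a balanced partition. If $\tau=0$, Lemma~\ref{l:init} already gives the result, so assume $\tau>0$ and hence $\lambda>0$. Let $\bar r=C_1(\sqrt{\tau/m}+\rho\sqrt\lambda)$ for a large constant $C_1$. With probability at least $0.996$, the conclusions of Lemma~\ref{l:init} and of Lemma~\ref{l:noise} with $s_0=\bar r$ both hold. Call this event $\mathcal E$. On $\mathcal E$, if $r_0=0$ the output is $\ms$. Otherwise $r_T\le8\sqrt\tau/n\le\bar r$, so there is a first $t^\star\le T$ with $r_{t^\star}\le\bar r$.

Define the \emph{ideal run} by using the same data and shifts, but replacing each answer of \textsc{Sign} by the sign of $b_l-c_j$, where $b_l=\ip{v_l}{\ms-\mu_t}$. The ideal run does not depend on the samples in $S_0$.

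On $\mathcal E$, the ideal run has $\|\mu_t-\ms\|\le r_t$ for all $t\le t^\star$. This holds for $t=0$. Suppose it holds for some $t<t^\star$. Then $|b_l|\le r_t$, and the number of thresholds $c_j$ below $b_l$ is within $1$ of $128+128b_l/r_t$. So $|\hat b_l-b_l|\le r_t/128$, and the error inside the range of $P$ is at most $\sqrt k\,r_t/128\le r_t/4$. By Lemma~\ref{l:step}, the error in the orthogonal complement is at most $r_t/4$. Projecting onto a ball that contains $\ms$ does not increase the error. Hence $\|\mu_{t+1}-\ms\|\le r_t/2=r_{t+1}$.

Call round $t$ of the ideal run \emph{bad} if $r_t>\bar r$, $\|\mu_t-\ms\|\le r_t$, and \textsc{Sign} would answer one of its queries incorrectly. Condition on the samples in $A$ and on $\eta_0,\dots,\eta_{t-1}$. This fixes $r_t$, $\mu_t$ and the $v_l$. Suppose the first two conditions hold, and let
\[
L_t=\min\Big\{n,\ \big(r_t/(\rho\sqrt\lambda)\big)^{1/2}\Big\}\ge\min\{n,\sqrt{C_1}\}\ge L_0 .
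\]
For each $l$, the shift $\eta_t$ puts a threshold within $r_t/L_t$ of $b_l$ with probability at most $256/L_t$. If it does not, Lemma~\ref{l:sign} applies to all $256$ queries in direction $v_l$, with $h=b_l-c_j$. So the round is bad with probability at most $512k/L_t\le2^{19}/L_t$. The radii are determined by the samples in $A$ and decrease geometrically. Thus some round is bad with probability at most
\[
2^{19}\left(\frac4{\sqrt{C_1}}+\frac Tn\right)\le0.001
\]
for large $C_1$ and $C_0$.

If $\mathcal E$ holds and no round is bad, then by induction the actual run equals the ideal run up to $\mu_{t^\star}$. By (\ref{e:drift}), $\|\hat\mu-\ms\|\le3r_{t^\star}\le3\bar r$. The total failure probability, including that of the partition, is below $0.01$.

For (c), Hoeffding's inequality shows that with probability at least $0.999$, at least $2/3$ of the indices in every group have $\Tr\Sigma_i\le\tau$. Then $\|e\|\le|S|-|H|\le|H|/2$ in (\ref{e:medoid}), an implication that did not use symmetry. So every pilot has $\E\|u_l\|\le9\sqrt\tau$. By (\ref{e:drift}), $\|\hat\mu-\ms\|\le\|u_1\|+2r_0\le9\max_l\|u_l\|$. Markov's inequality finishes the proof.
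\end{proof}

Version U does not take $m$ as input, so (a) holds for the best $m\ge C_0\log n$. The dimension enters only through $\tau_{(m)}\le d\lambda_{(m)}$. For $m=\lceil\alpha n\rceil$ with any fixed $\alpha>0$, both (a) and (b) give the oracle rate $O(\sqrt{d\lambda_{(m)}/n})$.

The pilots take $O(n^2d)$ operations. There are $O(\log n)$ rounds, however large the covariances are. Each round forms and diagonalizes $M$ and uses $O(nd+n\log n)$ further operations. The numerical constants were chosen to keep the proofs short and are not meant for practical use.

\begin{remark}
The confidence can be raised in the standard way. Assign the points at random to $B$ blocks, run IST on each, and return the output whose median distance to all the outputs is smallest. Suppose Theorem~\ref{t:upper} gives error at most $\epsilon$ on every block. Then with probability $1-e^{-cB}$ more than half of the outputs are within $\epsilon$ of $\ms$, and the returned one is within $3\epsilon$. For $m\ge4n/5$ and $B=\Theta(\log n)$, all blocks meet the hypothesis of (c) with probability $1-O(1/n)$. This recovers the bound of \citet{YL20} under their conditions, with probability $1-O(1/n)$. We do not claim that the resulting dependence on the confidence is optimal.
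\end{remark}

\begin{remark}\label{r:compare}
We compare with existing results, normalizing $\lambda_{(m)}=1$.

In the univariate case, \citet[Theorem 1.1]{CV24} obtain error $(\kappa^{1/3}+\kappa)\log^{O(1)}n$ for Gaussians with $m\ge C\log n$. \citet[Theorem 1.2]{HSS26} obtain a similar bound, whose logarithmic factors also involve the ratio of the extreme variances. Theorem~\ref{t:upper}(a) has no logarithm for $m\ge n^{1/4}$, and for smaller $m$ it has only the one that Theorem~\ref{t:lower} shows to be necessary.

In the multivariate case, \citet[Theorem 1.2]{DKLP25} obtain error $(\sqrt{d/m}+\kappa^{1/3}+\kappa)\log^{O(1)}n$ with probability $0.99$. They assume Gaussian samples and $m\ge d\log^C(dn/m)$, and their algorithm is given $m/n$ and the variance bound. Theorem~\ref{t:upper}(a) removes the polylogarithmic loss, needs neither input, and weakens Gaussianity to Assumption~\ref{a:uni}. It also removes the condition relating $m$ to $d$, which answers their open question for all $m\ge C_0\log n$.

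For (b), univariate rates of the form $\sqrt n/m$ are familiar from the median, iterative truncation and the Huber loss \citep{DLLZ23,LY20,DNS21}. Using such a rate in each coordinate gives $\sqrt{dn}/m$. Our bound $\sqrt{d/m}+\sqrt n/m$ is smaller by a factor of order $\min\{\sqrt d,\sqrt{n/m}\}$.
\end{remark}

\section{LOWER BOUNDS}

We now show that parts (a) and (b) of Theorem~\ref{t:upper} are optimal, and that some shape condition is needed. The Gaussian instances have two variances, as in \citet{LY20}, where lower bounds of order $\kappa^{1/3}$ and $\kappa$ first appeared. The new term is $\kappa\log\kappa$. It is the price of searching for the low-noise cluster among many possible locations, and we obtain it by the second-moment method for mixtures \citep{IS03}. The other arguments are standard, and we include them to cover all $n$, $m$ and $d$.

\begin{theorem}\label{t:lower}
Let $d\ge1$, $1\le m\le n$ and $\lambda>0$. For every estimator, even one that knows $m$ and $\lambda$, each class below contains an instance with $\lambda_{(m)}\le\lambda$ on which, with probability at least $1/4$, the error is at least
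\begin{itemize}
\item[(a)] $c\sqrt\lambda\,(\sqrt{d/m}+\kappa^{1/3}+\kappa\log(1+\kappa))$, for Gaussian distributions;
\item[(b)] $c\sqrt\lambda\,(\sqrt{d/m}+\sqrt n/m)$, for distributions satisfying Assumption~\ref{a:sym};
\item[(c)] $c\sqrt\lambda$, for distributions with a common mean and finite covariances, provided $m\le0.9n$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale so that $\lambda=1$. It suffices to prove each term separately.

\emph{The term $\sqrt{d/m}$.} Take $m$ points from $\mathcal N(\mu,I)$ and the rest from $\mathcal N(\mu,nI)$, with the prior $\mu\sim\mathcal N(0,I/m)$. The posterior is a spherical Gaussian with variance at least $1/(3m)$ per coordinate. So every ball of radius $c\sqrt{d/m}$ has posterior mass at most $1/2$.

If $m\ge n/20$, this term dominates the others in (a) and (b) up to a constant. For those parts we may thus assume $q:=10m/n<1/2$.

The remaining instances are univariate, and we extend them to $\mathbb{R}^d$ by independent $\mathcal N(0,1)$ coordinates. We use the following form of Le Cam's method. Consider two random instances, each having $\lambda_{(m)}\le1$ with probability at least $0.98$. Suppose their means lie in two fixed sets at distance $\Delta$, and the two laws of the data are within total variation distance $0.4$. Then one of them gives error at least $\Delta/2$ with probability at least $0.3$. So some fixed instance with $\lambda_{(m)}\le1$ does so with probability at least $0.28$.

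In (a) and (b), each point independently gets the distribution $\mathcal N(\mu,1)$ with probability $q$. By the Chernoff bound, fewer than $m$ points get it with probability at most $e^{-4m}<0.02$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$, and note that $\varphi_s\ge\varphi_1/s$ for $s\ge1$.

\emph{The term $\sqrt n/m$.} Give the other points the noise density $(\varphi_{1/q}-q\varphi_1)/(1-q)$, which is nonnegative and even. The data are then i.i.d.\ $\mathcal N(\mu,q^{-2})$. Two means at distance $c/(q\sqrt n)$ satisfy the total variation condition, and this distance is of order $\sqrt n/m$.

\emph{The term $\kappa^{1/3}$.} Give the other points the distribution $\mathcal N(\mu,s^2)$ with $s\ge1$. The data are i.i.d.\ with density $f_\mu=f(\cdot-\mu)$, where $f=(1-q)\varphi_s+q\varphi_1$. Using $f\ge(1-q)\varphi_s\ge\varphi_1/(2s)$, the Fisher information satisfies
\[
\mathcal I=\int\frac{(f')^2}f\le2\int\frac{(\varphi_s')^2}{\varphi_s}+4q^2s\int\frac{(\varphi_1')^2}{\varphi_1}=\frac2{s^2}+4q^2s .
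\]
For $s=q^{-2/3}$ this gives $\mathcal I\le6q^{4/3}$. Since $\int(\sqrt{f_0}-\sqrt{f_\Delta})^2\le\mathcal I\Delta^2/4$, the $n$-fold products are within total variation distance $\Delta\sqrt{n\mathcal I}/2$. We can thus take $\Delta=cn^{-1/2}q^{-2/3}$, which is of order $\kappa^{1/3}$.

\emph{The term $\kappa\log(1+\kappa)$.} We may assume that $\kappa$ exceeds a large constant, since otherwise the previous term dominates. Keep $f_\mu$ as above, now with
\[
R=\frac{\kappa\log\kappa}{2000},\qquad s=10R\sqrt n .
\]
Let $\mu$ be uniform on $[R/2,R]$ in the first instance and on $[-R,-R/2]$ in the second. We show that both laws of the data are close to $Q=\mathcal N(0,s^2)^{\otimes n}$.

Let $|\mu|,|\mu'|\le R$. For $\sigma\in\{1,s\}$, the Gaussian moment generating function gives
\[
\int\frac{\varphi_s(x-\mu)\varphi_\sigma(x-\mu')}{\varphi_s(x)}\,dx=\exp\left(\frac{\mu\mu'}{s^2}+\frac{\mu^2\sigma^2}{2s^4}-\frac{\mu^2}{2s^2}\right)\le e^{R^2/s^2}.
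\]
Put $\bar\mu=(\mu+\mu')/2$ and $V=e^{-(\mu-\mu')^2/4}$. Then $\varphi_1(x-\mu)\varphi_1(x-\mu')=Ve^{-(x-\bar\mu)^2}/(2\pi)$. Since $s^2\ge2$, we also have $x^2/(2s^2)\le(x-\bar\mu)^2/2+R^2/s^2$. Hence
\[
\int\frac{\varphi_1(x-\mu)\varphi_1(x-\mu')}{\varphi_s(x)}\,dx\le sVe^{R^2/s^2},\qquad\text{and so}\qquad\int\frac{f_\mu f_{\mu'}}{\varphi_s}\le e^{R^2/s^2}(1+q^2sV).
\]
Our choices give $nR^2/s^2=0.01$ and $nq^2s=1000R/\kappa=\frac12\log\kappa$. Let $\bar P$ be either law of the data, and let $\mu,\mu'$ be independent draws from its prior. Then $\E V\le4\sqrt\pi/R$, and $\kappa^{V/2}\le1+\sqrt\kappa\,V$ by convexity. Therefore
\[
1+\chi^2(\bar P\,\|\,Q)=\E\left(\int\frac{f_\mu f_{\mu'}}{\varphi_s}\right)^n\le e^{0.01}\,\E\,\kappa^{V/2}\le e^{0.01}\left(1+\frac{4\sqrt{\pi\kappa}}R\right)\le1.04
\]
for large $\kappa$. Each law is thus within total variation distance $0.1$ of $Q$, and Le Cam's method applies with $\Delta=R$.

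\emph{Part (c).} In the first instance all points are Bernoulli with mean $0.002$. In the second, each point independently gets the point mass at $0$ with probability $0.998$. Otherwise it gets the mean-zero distribution with mass $1-1/(2n)$ at $1$ and mass $1/(2n)$ at $1-2n$. By Markov's inequality, more than $n/10$ points get the latter with probability at most $0.02$. The two laws of the data are within total variation distance $0.001$, while the means differ by $0.002$.
\end{proof}

\begin{remark}
Consider all instances with $\lambda_{(m)}\le\lambda$. By Theorems~\ref{t:upper} and~\ref{t:lower}, the minimax error at constant confidence is $\Theta(\sqrt\lambda(\sqrt{d/m}+\rho_U))$ for $m\ge C_0\log n$, both for Gaussians and under Assumption~\ref{a:uni}. Under Assumption~\ref{a:sym} it is $\Theta(\sqrt\lambda(\sqrt{d/m}+\rho_S))$ for $m\ge C_0\sqrt{n\log n}$. We do not determine the rates for smaller $m$. Taking $m=\lceil4n/5\rceil$ settles the question of \citet{YL20} about the rate $\sqrt{d\lambda/n}$. No estimator attains it under their moment conditions alone, and IST attains it as soon as the distributions are symmetric.
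\end{remark}

\end{document}
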